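# Directed multicuts and multicommodity flows reduce to acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi and Leighton suggested that directed multicut is as hard on acyclic graphs as on general directed graphs. We prove this in three forms. First, the worst max-flow min-cut ratio of $n$-vertex directed graphs with vertex capacities is at most $O(\log n\log\log n)$ times that of $n$-vertex acyclic graphs. Second, every network with polynomially bounded integer capacities has an acyclic model on $n^{1+o(1)}$ vertices which preserves all multicuts and all multicommodity flows within a factor $n^{o(1)}$. Hence the best approximation exponent for multicut is the same for the two classes. Finally, if a polynomial increase in size is allowed, the model can be a layered graph and the loss can be $1+\epsilon$.

---

In the directed multicut problem we must delete vertices or edges of least total capacity so that no source in a given list of pairs can reach its sink. The dual of the natural LP relaxation is maximum multicommodity flow, so its integrality gap is the max-flow min-cut ratio. Chuzhoy and Khanna [4] showed that this ratio can be $\tilde\Omega(n^{1/7})$. The upper bound $O(\sqrt n)$ of Gupta [7] was improved to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and recently to $n^{1/3+o(1)}$ by Bodwin and Samborska [3].

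Hajiaghayi and Leighton [10] asked which simple instances already contain the whole difficulty. They introduced the *Cutting Far Pairs* problem (CFP): how many vertices must be deleted from an unweighted $n$-vertex directed graph to separate all pairs at distance at least $l$? They also reduced directed acyclic graphs (DAGs) to layered graphs, at the cost of a factor three in the exponent. They left the step from general graphs to DAGs as a belief. The obstacle is that a multicut must meet every source-sink path, including paths that run backwards many times in any given order of the vertices.

In this paper we supply that step, with no loss in the exponent. Section 1 treats the max-flow min-cut ratio and bounds it in terms of CFP on DAGs. Section 2 builds a single DAG that replaces the network for all lists of pairs at once, and deduces the statement about approximation algorithms. Section 3 improves the loss to a polylogarithm when only flows must be preserved and $n^{1+\delta}$ vertices are allowed. Section 4 gives the almost lossless reduction to layered graphs. We do not determine the exponents themselves. Our results show that any polynomial improvement for DAGs is an improvement for all directed graphs.

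The closest earlier work is that of Haeupler, Jiang and Saranurak [8, 9], whose *DAG projections* reduce distances, maximum flow and minimum cost flow to DAGs. Section 2 follows their approach of copying the pieces of a directed expander hierarchy (see also [2]). What we add is the preservation of multicommodity flows and of integral multicuts. The latter does not follow from the former, since the two can differ by a polynomial factor. Section 1 uses the region growing of Seymour [14], charged as in Even, Naor, Rao and Schieber [5]. Section 4 uses the time-expanded networks of Ford and Fulkerson [6].

Throughout, $n\ge2$, graphs have no loops, and capacities are positive. A capacity $\infty$ marks an element that cannot be deleted. In a multicut instance with a finite solution, it can be replaced by a large finite number.

## 1 Cutting far pairs in acyclic graphs

In this section the vertices have finite capacities $c_v$. As in [10], terminals may be deleted, and the length of a path includes both of its ends. For a list $\mathcal T$ of pairs, the relaxation is

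$$\min\sum_v c_vx_v\quad\text{such that}\quad \mathrm{dist}_x(s,t)\ge1\ \ \forall (s,t)\in\mathcal T;\qquad x_v\ge0\ \ \forall v.\tag{1}$$

We call $\sum c_vx_v$ the *cost* of $x$ and $\sum x_v$ its *weight*. Let $\gamma(n)$ be the supremum of the integrality gap over graphs with at most $n$ vertices, and let $\gamma_{\rm ac}(n)$ be the same quantity for DAGs. We allow pairs $(s,s)$. This changes neither quantity, because such a pair forces $x_s\ge1$ and we can delete $s$ at once.

An *elimination forest* of $G$ is a rooted forest of strongly connected vertex sets, called *clusters*. Its roots are the strong components of $G$. Each cluster $K$ has a nonempty *bag* $B_K\subseteq K$, and its children are the strong components of $G[K\setminus B_K]$. The bags partition $V$, so there are at most $n$ clusters. Given lengths $x$, let $\Delta_K$ be the largest distance in $G[K]$ between two, possibly equal, vertices.

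**Lemma 1.1.** *For all capacities $c$ and lengths $x\ge0$, we can find in polynomial time an elimination forest with*
$$\sum_K\Delta_K\,c(B_K)\le\Lambda\sum_vc_vx_v,\qquad\text{where }\Lambda=O(\log n\log\log n).$$

*Proof.* Write $\mathrm{vol}(S)=\sum_{v\in S}c_vx_v$. We may assume $\mathrm{vol}(V)>0$. Put
$$\eta=\mathrm{vol}(V)/n,\qquad \sigma(S)=\mathrm{vol}(S)+\eta,\qquad \ell=\ln(e(n+1)).$$
We choose the bags from the top down. If $\Delta_K=0$, take $B_K=K$. Otherwise let $d$ denote distance in $G[K]$, and choose $a,b$ with $d(a,b)=\Delta:=\Delta_K$. For $0<r\le\Delta/2$ define
$$X(r)=\{v\in K:d(a,v)<r\},\qquad B(r)=\{v\in K:d(a,v)-x_v<r\le d(a,v)\},$$
and let $U(r)=\eta+\int_0^rc(B(\rho))\,d\rho$. The set $B(r)$ meets a shortest $a$–$b$ path, so it is nonempty. Every edge of $G[K]$ that leaves $X(r)$ enters $B(r)$.

We can define the same objects in the reversed graph, starting from $b$. Since $d(a,v)+d(v,b)-x_v\ge\Delta$, a vertex $v$ contributes at most $c_vx_v$ in total to the two integrals over $(0,\Delta/2]$. By symmetry we may therefore assume
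$$U(\Delta/2)\le M:=\eta+\mathrm{vol}(K)/2.$$
The function $\ln\ln(eM/U(r))$ is continuous, piecewise differentiable and nonincreasing, with values in $[0,\ln\ell]$. So at some $r$ its derivative has absolute value at most $2\ln\ell/\Delta$. Omitting the argument $r$, this says
$$\Delta\,c(B)\le2\ln\ell\cdot U\ln(eM/U).\tag{2}$$
We take $B_K=B$. To find $r$, it suffices to test the right ends of the $O(n)$ intervals on which $B(r)$ is constant, because the right side of (2) increases with $r$.

The definitions give $\sigma(X)\le U\le\eta+\mathrm{vol}(B)+\mathrm{vol}(X)$. We claim that
$$U\ln(eM/U)\le(2\eta+\mathrm{vol}(B))\,\ell+5\,\mathrm{vol}(X)\ln\frac{\sigma(K)}{\sigma(X)}.\tag{3}$$
We always have $\ln(eM/U)\le\ell$. If $\mathrm{vol}(K)\le\eta$, then $U\le2\eta$ and (3) follows. Otherwise $M\le\frac34\sigma(K)$, so $\sigma(K)/\sigma(X)\ge4/3$. In this case
$$\ln(eM/U)\le1+\ln\frac{\sigma(K)}{\sigma(X)}\le5\ln\frac{\sigma(K)}{\sigma(X)},$$
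which again gives (3).

Now sum (3) over all clusters. The first terms add up to at most $3\ell\,\mathrm{vol}(V)$. If $v\in X$, the child $K'$ that contains $v$ lies inside $X$. Thus the share of $v$ in the second term is at most $5c_vx_v\ln(\sigma(K)/\sigma(K'))$. Along the chain of clusters containing $v$, these logarithms telescope to at most $\ell$. By (2), the lemma holds with $\Lambda=16\ell\ln\ell$. □

The next theorem turns each cluster into one vertex. This vertex has the length of the whole cluster, but only the capacity of its bag.

**Theorem 1.2.** *Given an instance on $n$ vertices and a solution of (1) with cost $F>0$ and weight $W$, we can construct in polynomial time an acyclic instance on at most $n$ vertices with the following properties. It has a fractional solution of cost at most $2\Lambda F$ and weight at most $2\Lambda W$. Each of its multicuts gives a multicut of the original instance with the same capacity. Consequently,*
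$$\gamma_{\rm ac}(n)\le\gamma(n)\le O(\log n\log\log n)\cdot\gamma_{\rm ac}(n).$$

*Proof.* Apply Lemma 1.1 with the capacities $c_v+F/W$. Since bags are nonempty, we get
$$\sum_K\Delta_K\,\bigl(c(B_K)+F/W\bigr)\le2\Lambda F.\tag{4}$$
The new graph $H$ has a vertex for each cluster $K$, with capacity $c(B_K)$ and length $\Delta_K$. It has an edge $(K,K')$ whenever $K$ and $K'$ are disjoint and $G$ has an edge from $K$ to $K'$. Its pairs are all $(K,K')$ with $s\in K$ and $t\in K'$ for some $(s,t)\in\mathcal T$.

To see that $H$ is acyclic, order the roots, and the children of each cluster, topologically. Then list the clusters in depth-first order. The ends of an edge $(K,K')$ lie in distinct siblings, or distinct roots, $A$ and $A'$. Since $G$ has an edge from $A$ to $A'$, the cluster $A$ precedes $A'$. Hence $K$ precedes $K'$.

Consider a path $K_1,\dots,K_q$ of $H$ with $s\in K_1$ and $t\in K_q$, where $(s,t)\in\mathcal T$. Crossing each cluster by a shortest path gives an $s$–$t$ walk in $G$ of length at most $\sum_i\Delta_{K_i}$. So this sum is at least $1$, and the new lengths are feasible. Their cost and weight are bounded by (4).

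Finally, let $C'$ be a multicut of $H$, and let $C$ be the union of the bags of its members. Suppose that $G-C$ contains an $s$–$t$ path $P$ with $(s,t)\in\mathcal T$. Among the clusters whose bags meet $P$, take those that are maximal under inclusion. They are disjoint, they cover $P$, and none of them is in $C'$. Whenever $P$ moves from one of them to another, $H$ has the corresponding edge. This gives a source-sink walk in $H-C'$, a contradiction. □

We note that the edge and vertex versions of the ratio agree up to a factor $O(\log n)$ in the number of vertices [3, Theorem 5], and that splitting vertices into edges preserves acyclicity. So the exponents also coincide for edge capacities.

We can now reduce the general ratio to an unweighted question about DAGs. The passage to unit lengths and capacities follows the ideas of [10, Theorem 1.1] and [3, Theorem 4]. In CFP we measure a path by its number of vertices.

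**Theorem 1.3.** *Let $A\ge1$ and $0\le\theta\le1$. Suppose that for all $N$ and $l$, CFP has a solution of size at most $A(N/l)^{1+\theta}$ on every $N$-vertex DAG. Then every instance on an $n$-vertex directed graph with a fractional solution of cost $F$ and weight $W$ has a multicut of capacity*
$$O\bigl(A\Lambda^2\min\{W^\theta,\ n^{\theta/(1+\theta)}\}\bigr)\cdot F.$$

*Proof.* Take $H$ from Theorem 1.2, with capacities $c'$ and lengths $x'$. Put $F'=2\Lambda F$ and $W'=2\Lambda W$. Replace each vertex $v$ of $H$ by a chain of $a_v=\lfloor2nx'_v\rfloor$ groups, each with $b_v=\lceil c'_vW'/F'\rceil$ vertices, and join each group completely to the next. For distinct $u,v$ with nonempty chains, join the last group of $u$ completely to the first group of $v$ if $H$ has a $u$–$v$ path whose inner vertices all have empty chains. The result is a DAG with at most $4nW'$ vertices.

Solve CFP on this DAG with $l=n$. Let $C'$ consist of those vertices of $H$ for which an entire group is deleted. Since $c'_v\le b_vF'/W'$, the capacity of $C'$ is at most
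$$A(4W')^{1+\theta}F'/W'=O(A\Lambda^2W^\theta F).$$

Every source-sink path $P$ of $H$ has $\sum_{v\in P}a_v\ge2n-n=n$. Let $u$ and $w$ be the first and last vertices of $P$ with nonempty chains. Any $u$–$w$ path of $H$ can replace the part of $P$ between them. Therefore the first group of $u$ is at distance at least $n$ from the last group of $w$. If $P$ avoided $C'$, a path between these two groups would survive. So $C'$ is a multicut, and Theorem 1.2 gives the first bound.

For the second bound, let $g=n^{\theta/(1+\theta)}$ and first delete all vertices with $x_v\ge1/g$. This costs at most $gF$ and leaves weight at most $n/g$. Now apply the first bound, using $(n/g)^\theta=g$. □

Conversely, a bound $AW^\theta$ on the ratio gives solutions of CFP of size $A(N/l)^{1+\theta}$, by taking $x_v=1/l$. Thus, up to polylogarithmic factors, CFP on DAGs determines the exponent of the ratio in terms of $W$.

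## 2 An acyclic model of almost linear size

Theorem 1.2 transfers LP rounding algorithms. It need not transfer other algorithms, since the minimum multicut of $H$ may be much larger than that of $G$. We now ask for a replacement that is faithful in both directions and does not depend on the pairs.

Let $D$ be a network with designated vertices $v^+$ and $v^-$ for every vertex $v$ of $G$. A pair $(s,t)$ of $G$ corresponds to the pair $(s^+,t^-)$ of $D$. We say that $D$ *models $G$ with loss $\kappa$* if the following hold.

* **(a)** Every deleted set $C'$ in $D$ can be converted in polynomial time to a set $C$ in $G$, with $c(C)\le c(C')$, which separates every pair that $C'$ separates.
* **(b)** For every deleted set $C$ in $G$ there is a set $C'$ in $D$, with $c(C')\le\kappa\,c(C)$, which separates every pair that $C$ separates.
* **(c)** Every demand matrix that is fractionally routable in $G$ is routable in $D$. Every demand matrix routable in $D$ is routable in $G$ with congestion $\kappa$.

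We work with edge capacities in $[1,\infty]$, and derive the vertex version at the end. Let $M\ge1$ be the total capacity of the finite edges. We use the following result of Leighton and Rao [12] on directed product flows. Suppose that vertex weights $\pi\ge0$ are given, and that the demands $\pi(u)\pi(v)/\pi(V)$ for all ordered pairs cannot be routed with congestion $\lambda$. Then we can find in polynomial time a nonempty proper subset $X$ whose outgoing edges have capacity
$$O(\log n/\lambda)\cdot\min\{\pi(X),\pi(V\setminus X)\}.\tag{5}$$

In an *edge elimination forest*, the clusters are strongly connected subgraphs with at least one edge, and the bag $B_K$ is a nonempty set of edges of $K$. The roots are the nontrivial strong components of $G$. The children of $K$ are the nontrivial strong components of $K-B_K$. Let $\mu_K(v)$ be the total capacity of the edges of $B_K$ incident with $v$.

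**Lemma 2.1.** *Let $R\ge2$ and $h=\lfloor\log_RM\rfloor+1$. We can find in polynomial time an edge elimination forest with at most $h+1$ levels and the following properties.*

1. *In each cluster, either all edges are infinite, or all edges of the bag are finite. We call clusters of the second kind finite.*
2. *Suppose that each finite cluster $K$ is given a demand matrix in which every $v$ sends at most $\mu_K(v)$ and receives at most $\mu_K(v)$. Then all these demands can be routed simultaneously in $G$ with congestion $\beta=O(hR\log^2n)$.*

*Proof.* Let $E_1$ be the set of finite edges. Given $E_i$, let $\pi_i(v)$ be the capacity of the edges of $E_i$ incident with $v$. We build $E_{i+1}$, starting from the empty set. As long as some strong component of $G-E_{i+1}$ cannot internally route the product demands of $\pi_i$ with congestion $\lambda$, we find a cut (5) in this component and add its edges to $E_{i+1}$.

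Charge each cut to its side with fewer vertices, in proportion to $\pi_i$. A vertex is charged at most $\log_2n$ times, so $c(E_{i+1})=O(\log^2n/\lambda)\,c(E_i)$. For a suitable $\lambda=O(R\log^2n)$ this is at most $c(E_i)/R$. Thus $c(E_{h+1})<1$, and $E_{h+1}$ is empty.

The *rank* of a finite edge is the largest $i$ for which it belongs to $E_i$. Infinite edges have rank $0$. As the bag of a cluster we take its edges of largest rank. Ranks of bags decrease strictly down the forest, which gives the bound on the levels and property 1.

A cluster whose bag has rank $i\ge1$ avoids $E_{i+1}$, so it lies in one strong component $S$ of $G-E_{i+1}$. The bags of rank $i$ are disjoint subsets of $E_i$. In the sum of their demand matrices, each $v$ therefore sends at most $\pi_i(v)$ and receives at most $\pi_i(v)$. Route a fraction $\pi_i(z)/\pi_i(S)$ of every demand inside $S$ through each $z\in S$. The first legs are dominated by the product demands of $S$, and so are the second legs. Thus congestion $2\lambda$ suffices for rank $i$, and we can take $\beta=2h\lambda$. □

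**Theorem 2.2.** *Let $G$ have $n$ vertices and $m$ finite edges, each of capacity at least $1$, with total capacity $M$. There is an acyclic network $D$, with at most $\kappa n$ vertices and $\kappa m$ finite edges, that models $G$ with loss*
$$\kappa=2^{O(\sqrt{\log(n+M)})}.$$
*It can be found in time polynomial in $\kappa$ and the size of $G$. The same holds for vertex capacities.*

*Proof.* Apply Lemma 2.1 with $R=2^{\lceil\sqrt{\log_2(n+M)}\rceil}$. We define a DAG $D(J)$ for each subgraph $J$ that arises in the elimination. The copies of a vertex $v$ in $D(J)$ will form a path of infinite *waiting edges*, running from the first copy of $v$ to the last.

* If $J$ is a single vertex, then $D(J)=J$.
* If $J$ is not strongly connected, take the disjoint union of the DAGs of its strong components. For each edge $e=(u,w)$ between different components, add an edge of capacity $c(e)$ from the last copy of $u$ to the first copy of $w$.
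* If $J$ is a cluster $K$, take two disjoint copies of $D(K-B_K)$, called the first and second *blocks*, and a new vertex $z$, called a *hub*. For each vertex of $K$, add a waiting edge from its last copy in the first block to its first copy in the second. For each $e=(u,w)\in B_K$, add two edges of capacity $c(e)$. One goes from the last copy of $u$ in the first block to $z$. The other goes from $z$ to the first copy of $w$ in the second block.

All edges created for $e$ are called copies of $e$. By induction each $D(J)$ is acyclic. Let $D=D(G)$, and let $v^+$ and $v^-$ be the first and last copies of $v$. Every vertex and every edge has at most $2^{h+1}$ copies, and every cluster has at most $2^h$ hubs. Each hub is created together with at least one waiting edge, so $D$ has at most $2^{h+2}n$ vertices.

We claim that every simple $s$–$t$ path $P$ of $J$ *lifts* to a path of $D(J)$, from the first copy of $s$ to the last copy of $t$, which uses only waiting edges and copies of edges of $P$. We use induction. If $J$ is not strongly connected, we concatenate the lifts of the pieces of $P$ in the components. If $J=K$ and $P$ avoids $B_K$, we lift $P$ in the first block and then follow waiting edges. Otherwise let $e$ and $e'$ be the first and last edges of $P$ in $B_K$, possibly equal. We lift the part before $e$ in the first block, enter the hub by a copy of $e$, leave it by a copy of $e'$, and lift the remainder in the second block. This proves the claim.

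For (a), let $C$ consist of the edges that have a copy in $C'$. A simple path avoiding $C$ lifts to a path avoiding $C'$. Lifting also proves the first half of (c), since a lifted path uses each edge of $D$ at most once.

For the second half of (c), project a feasible flow in $D$ to $G$. Its paths become sequences of edges of $G$ and jumps through hubs. The edges cause congestion at most $2^{h+1}$. The jumps of a finite cluster $K$ form a demand matrix bounded by $2^h\mu_K$, so Lemma 2.1 routes all of them with congestion $2^h\beta$. The jumps of any other cluster can be routed on its own infinite edges.

It remains to prove (b). Let $C$ have finite capacity, and order the strong components of $G-C$ topologically. For each finite cluster $K$, choose a component $Z_K$ which is a median for the weights $\mu_K$. That is, the union $L_K$ of the earlier components and the union $L'_K$ of the later ones each have weight at most $\mu_K(V)/2$.

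Since $\mu_K(V\setminus L_K)\ge\mu_K(L_K)$, there is a demand matrix bounded by $\mu_K$ which sends $\mu_K(L_K)$ units from $V\setminus L_K$ to $L_K$. Every path serving such a demand contains an edge of $C$. Routing these demands for all $K$ at once, we obtain
$$\sum_K\mu_K(L_K)\le\beta\,c(C).$$
In the same way, demands from $L'_K$ to its complement show that $\sum_K\mu_K(L'_K)\le\beta\,c(C)$.

Form $\hat C$ from $C$ by adding, for every finite cluster $K$, the edges of $B_K$ with an end outside $Z_K$. Then $c(\hat C)\le(1+2\beta)c(C)$. Let $C'$ consist of all copies of edges of $\hat C$.

Suppose that a path of $D-C'$ jumps from a copy of $u$ to a copy of $w$ through a hub of $K$. If $K$ is finite, then $u,w\in Z_K$. Otherwise $K$ is strongly connected and avoids $C$. In both cases $u$ reaches $w$ in $G-C$. Every other step of the path is a waiting edge or a copy of an edge of $G-C$. Hence if $s^+$ reaches $t^-$ in $D-C'$, then $s$ reaches $t$ in $G-C$. This proves (b), and the theorem holds with $\kappa=2^{h+2}(1+2\beta)$.

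For vertex capacities, first split each vertex into an edge carrying its capacity, and make the original edges infinite. Construct $D$ for this network. Then subdivide each finite edge of $D$ by a vertex of that capacity, and make all other vertices undeletable. □

**Corollary 2.3.** *Let $\alpha\ge1$ be nondecreasing. If multicut with arbitrary capacities has a polynomial time $\alpha(n)$-approximation on DAGs, then it has a polynomial time $\kappa\,\alpha(\kappa n)$-approximation on all directed graphs, where $\kappa=2^{O(\sqrt{\log n})}$. In particular, a factor $n^{a}$ for DAGs gives $n^{a+o(1)}$ in general. This holds for both the edge and the vertex versions.*

*Proof.* After merging parallel edges, there are $m\le n^2$ deletable elements. Assume that the optimum is positive and finite. Let $\tau$ be the least value for which the elements of capacity at most $\tau$ form a multicut $C_0$. Then $\tau\le\mathrm{OPT}\le c(C_0)\le m\tau$.

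Move each finite capacity to the nearest point of $[\tau/m,m\tau]$. This at most doubles the optimum, and after scaling we have $M\le m^3$. Run the given algorithm on the model from Theorem 2.2. By (a) and (b), we obtain a multicut $C$ whose modified capacity is at most $2\kappa\,\alpha(\kappa n)\,\mathrm{OPT}$.

If no capacity in $C$ was lowered, this also bounds $c(C)$. Otherwise the modified capacity of $C$ is at least $m\tau\ge c(C_0)$. We return the cheaper of $C$ and $C_0$, and absorb the factor $2$ in $\kappa$. □

We note that (a) and (b) preserve the whole set of separated pairs. For polynomially bounded integer capacities, the corollary therefore also holds for the sparsest cut problem, in which we minimize the deleted capacity divided by the separated demand.

## 3 Further observations

If only flows matter, we can average over many blocks and avoid losing a factor two at every level.

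**Theorem 3.1.** *Fix $a\ge1$ and $0<\delta\le1$. Every $n$-vertex network with edge capacities in $[1,\infty]$ and $M\le n^a$ has an acyclic network on $O(n^{1+\delta})$ vertices which satisfies property (c) with $\kappa=(\log n)^{O(a/\delta)}$.*

*Proof.* Use Lemma 2.1 with $R=(\log_2n)^{2a/\delta}$, and put $T=h+2$. In the construction for a cluster, take $T$ blocks in a row. Place waiting edges and a hub between every two consecutive blocks, and divide all capacities by $T-1$. For large $n$, the number of vertices is at most $2T^{h+1}n\le2n^{1+\delta/2}\log_2^2n$.

To lift a path, choose $j\in\{1,\dots,T-1\}$ uniformly at random, and let blocks $j$ and $j+1$ play the roles of the first and second blocks. By induction, a copy $e'$ of a finite edge $e$ of the path is used with probability at most $c(e')/c(e)$. So feasible flows lift to feasible flows.

In the other direction, each level multiplies the total capacity of the copies of an edge by $T/(T-1)$, and $(T/(T-1))^{h+1}<3$. The projected edges thus cause congestion at most $3$, and the jumps of a finite cluster $K$ are bounded by $3\mu_K$. The total congestion is at most $3+3\beta$. □

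We do not know whether integral multicuts can also be preserved within a polylogarithmic factor at this size.

Hajiaghayi and Leighton also conjectured that LP (1), with unit capacities, always has a basic optimal solution with some $x_v=\Omega(1/\sqrt n)$. This conjecture is false. On a directed cycle $v_1,\dots,v_n$, take the pairs $(v_{i+1},v_{i-1})$, with indices modulo $n$. The constraints are $\sum_vx_v-x_{v_i}\ge1$. Summing them shows that the unique optimum is $x_v=1/(n-1)$ for all $v$.

## 4 Layered graphs are as hard as general graphs

A graph is *layered* if its vertices are partitioned into a sequence of layers and every edge goes from one layer to the next. As in [10], we require all sources to be in the first layer and all sinks in the last. In this section $G$ again has finite vertex capacities.

**Theorem 4.1.** *For every $n$-vertex network $G$ and every $0<\epsilon\le1$, there is a layered network on $O(n^3/\epsilon)$ vertices that models $G$ with loss $1+\epsilon$. It can be constructed in time polynomial in the size of $G$ and $1/\epsilon$.*

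*Proof.* Let $Q=\lceil n^2/\epsilon\rceil$ and $T=Q+n^2$. For each vertex $v$ of $G$ we create:

* a vertex $v_i$ of capacity $c_v/Q$ in each layer $i=1,\dots,T$;
* an undeletable path through layers $0,\dots,T-1$, starting at $v^+$, whose vertex in layer $i-1$ has an edge to $v_i$;
* an undeletable path through layers $2,\dots,T+1$, ending at $v^-$, whose vertex in layer $i+1$ has an edge from $v_i$.

For each edge $(u,v)$ of $G$, we add edges to $v_{i+1}$ from $u_i$ and from the vertex in layer $i$ of the second path of $u$, whenever these vertices exist. In the resulting network $D$, a path from $s^+$ to $t^-$ amounts to an $s$–$t$ walk of $G$ whose vertices are placed in strictly increasing layers.

Deleting all copies of $C$ proves (b), since $T/Q\le1+\epsilon$. Projecting flows to $G$ proves the second half of (c) for the same reason. For the first half, divide the flow on each simple path of $G$ into $Q$ equal parts, and place the $j$th part in consecutive layers starting at layer $j$.

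For (a), let $C_i=\{v:v_i\in C'\}$. Fix a vertex $s$. Let $R_i$ be the set of those $v$ for which $s^+$ reaches some $v_j$ with $j\le i$ in $D-C'$. Then $\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_T$, and $s^+$ reaches $t^-$ exactly when $t\in R_T$.

Call $i$ *bad for $s$* if $G-C_i$ has a path from $s$ to a vertex outside $R_T$. Let $v$ be the first vertex of such a path outside $R_{i-1}$. Either $v=s$ or the predecessor of $v$ is in $R_{i-1}$. Since $v\notin C_i$, it follows that $v\in R_i$. Thus $R_i$ grows at every bad index, and at most $n$ indices are bad for $s$.

At least $T-n^2=Q$ indices are therefore bad for no vertex. For each such $i$, the set $C_i$ separates every pair that $C'$ separates. Since $\sum_ic(C_i)=Q\,c(C')$, the cheapest of these sets has capacity at most $c(C')$. □

The reduction keeps the number of pairs, so results for a fixed number of commodities transfer as well. Edge capacities are covered by first subdividing the edges and giving the original vertices large capacities.

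**Corollary 4.2.** *For every fixed $k\ge2$ and $\epsilon>0$, there are vertex-capacitated layered instances with $k$ pairs whose max-flow min-cut ratio is at least $k-\epsilon$. Assuming the Unique Games Conjecture, multicut on such instances is NP-hard to approximate within $k-\epsilon$.*

*Proof.* For general directed graphs these are the theorems of Saks, Samorodnitsky and Zosin [13] and of Lee [11], respectively. Apply Theorem 4.1 with a sufficiently small loss. □

Finally, we can trade a logarithmic loss for a smaller graph. This replaces the exponent $\epsilon/3$ in [10, Theorem 3.2] by $\epsilon/2$, up to a logarithmic factor, and no longer requires the starting graph to be acyclic.

**Theorem 4.3.** *There are layered instances on $O(n^2)$ vertices whose max-flow min-cut ratio is $\Omega(\gamma(n)/\log n)$.*

*Proof.* Apply the construction of Theorem 4.1 to an instance with ratio at least $\gamma(n)/2$, but with $T=2n$ and capacities $c_v/T$. By projection, the maximum flow does not increase.

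Let $C'$ be a multicut of $D$. For each source, at most half of the indices are bad. Choose $r=\lceil\log_2n\rceil+2$ indices independently and uniformly at random, and let $C$ be the union of the corresponding sets $C_i$. With probability at least $3/4$, each source has a chosen index that is not bad for it, and then $C$ is a multicut of $G$. The expected capacity of $C$ is at most $r\,c(C')$. By Markov's inequality, $G$ has a multicut of capacity at most $2r\,c(C')$. □

## References

[1] A. Agarwal, N. Alon, and M. Charikar, *Improved approximation for directed cut problems*, in STOC, 2007.

[2] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu, *Maximum flow by augmenting paths in $n^{2+o(1)}$ time*, in FOCS, 2024.

[3] G. Bodwin and L. Samborska, *Improved upper bounds for the directed flow-cut gap*, arXiv:2604.03412, 2026.

[4] J. Chuzhoy and S. Khanna, *Polynomial flow-cut gaps and hardness of directed cut problems*, J. ACM, 56 (2009).

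[5] G. Even, J. Naor, S. Rao, and B. Schieber, *Divide-and-conquer approximation algorithms via spreading metrics*, J. ACM, 47 (2000), pp. 585–616.

[6] L. R. Ford and D. R. Fulkerson, *Constructing maximal dynamic flows from static flows*, Oper. Res., 6 (1958), pp. 419–433.

[7] A. Gupta, *Improved results for directed multicut*, in SODA, 2003, pp. 454–455.

[8] B. Haeupler, Y. Jiang, and T. Saranurak, *DAG projections: reducing distance and flow problems to DAGs*, arXiv:2604.04752, 2026.

[9] B. Haeupler, Y. Jiang, and T. Saranurak, *Combinatorial minimum cost flow in almost-linear time on dense graphs*, arXiv:2610.32556, 2026.

[10] M. T. Hajiaghayi and F. T. Leighton, *On the max-flow min-cut ratio for directed multicommodity flows*, Theoret. Comput. Sci., 352 (2006), pp. 318–321.

[11] E. Lee, *Improved hardness for cut, interdiction, and firefighter problems*, in ICALP, 2017; arXiv:1607.05133.

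[12] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999), pp. 787–832.

[13] M. Saks, A. Samorodnitsky, and L. Zosin, *A lower bound on the integrality gap for minimum multicut in directed networks*, Combinatorica, 24 (2004), pp. 525–530.

[14] P. D. Seymour, *Packing directed circuits fractionally*, Combinatorica, 15 (1995), pp. 281–288.
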